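# Roundness of uncertainty sets and the limits of single-scenario duality for robust vector problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust convex vector problem

$$\mathrm{(RVP)}\qquad \operatorname{WMin}\{F(x):\ x\in C,\ g_t(x,u_t)\le 0,\ \forall u_t\in U_t,\ \forall t\in T\},$$

where each $U_t$ is compact and convex and each $g_t$ is convex-concave. For finite $T$, a Slater condition is known to give strong duality with a dual that uses one scenario $(u_t)_{t\in T}$. We determine how far this extends to infinite $T$.

Consider uniformly bounded constraints with a uniform Slater point. We prove that the gap is zero for all such problems if and only if the family $(U_t)$ is "asymptotically round". This means that, in the limit along $T$, the Minkowski measures of symmetry of the $U_t$ stay away from zero and their spaces of continuous affine functions are uniformly superreflexive. Ellipsoids of arbitrary dimensions qualify. Boxes and simplices of unbounded dimension do not, and they produce a gap on the decision space $\ell^\infty$.

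Suppose also that $T$ is countable, the $U_t$ are metrizable and the constraints are continuous in the parameter. Then no gap occurs on separable Banach spaces. For equi-Lipschitz constraints, the least density of a Banach space carrying a gap is exactly the cardinal $\operatorname{cov}(\mathcal M)$.

Finally, a scenario-wise Slater condition gives strong duality for arbitrary $T$ in finite dimensions. This fails on every infinite-dimensional normed space.

## 1. Introduction

Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces, $K\subsetneq Y$ is a closed convex cone, and $k\in\operatorname{int}K$ is fixed. For each $t$ in a nonempty set $T$, let $U_t$ be a nonempty compact convex subset of a locally convex Hausdorff space. A *scenario* is an element $u$ of $\mathcal U:=\prod_{t\in T}U_t$. Put $G_u(x):=\sup_{t\in T}g_t(x,u_t)$. We consider the pair

$$\mathrm{(RVP)}\qquad \operatorname{WMin}\{F(x):\ x\in C,\ G_u(x)\le0,\ \forall u\in\mathcal U\},$$

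$$(\mathrm{RVD}^k)\qquad \operatorname*{WSup}_{\lambda\ge0,\ u\in\mathcal U}\ \operatorname*{WInf}_{x\in C}\,[F(x)+\lambda G_u(x)k].$$

Duals that select one scenario go back to Beck and Ben-Tal [2] and to Jeyakumar and Li [16]. Infinite systems were treated in [7], [9], [12], where strong duality is characterized by the closedness and convexity of moment cones. The dual $(\mathrm{RVD}^k)$ is due to Dinh and Long [8]. With the present choice of $G_u$, its scalar form is their problem $(\mathrm{RCD}_3)$.

Two sufficient conditions in [8] apply to this model, each together with a Slater condition. Corollary 7.4 there requires $T$ to be finite. Corollary 7.8 allows any $T$, but requires $u\mapsto G_u(x)$ to be concave and upper semicontinuous. Neither property passes from the $g_t$ to their supremum, as the function $\sup_t u_t$ on $[0,1]^{\mathbb N}$ shows. We ask what remains true when $T$ is infinite and these properties are imposed only on the individual constraints.

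Our key result, Theorem 4.1, identifies exactly the families $(U_t)$ for which bounded constraints with a uniform Slater point never have a gap. Theorems 5.1 and 5.2 describe how large $X$ must be for a gap to occur. Theorems 6.1 and 6.2 deal with attainment. In our counterexamples, every scenario has a feasible point that is better than all robust feasible points. They therefore apply to any dual whose bounds are valid for a single scenario, including the duals in [8] with positive or weakly positive operators.

The sufficiency half of Theorem 4.1 follows the scheme of Ben-Tal, Hazan, Koren and Mannor [3], who run one online learner for each constraint. For Euclidean uncertainty sets with bounded diameters and gradients, that half is implicit in their work. Links between learnability and minimax equalities for infinite games appear in [6], [14]. A different gap caused by infinitely many constraints, that of the biconjugate relaxation, is studied in [5]. To our knowledge, the characterization in Theorem 4.1 and the theorems of Sections 5 and 6 are new.

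Section 2 reduces the question to a scalar minimax equality. Section 3 introduces asymptotically round families, and Section 4 proves the characterization. Section 5 treats the size of the decision space and Section 6 treats strong duality. Section 7 specializes the results to scalar programs.

## 2. Preliminaries and notations

We write $K^+$ for the dual cone of $K$, $\mathcal L(X,Y)$ for the continuous linear mappings, and $\Gamma(X)$ for the proper convex lower semicontinuous (lsc) functions. Upper semicontinuous is abbreviated to usc. Set

$$\bar g_t(x):=\sup_{v\in U_t}g_t(x,v),\qquad \bar G:=\sup_{t\in T}\bar g_t,\qquad A:=\{x\in C:\bar G(x)\le0\}.$$

The following hypothesis is in force throughout.

> $(\mathcal H_0)$ The set $C$ is closed and convex. The mapping $F:X\to Y\cup\{+\infty_Y\}$ is $K$-convex, $y^*\circ F$ is lsc for all $y^*\in K^+\setminus\{0\}$, and $A\cap\operatorname{dom}F\neq\emptyset$. Each $g_t(\cdot,v)$ belongs to $\Gamma(X)$. For $x\in C$, each $g_t(x,\cdot)$ is finite, concave and usc, and $\bar G(x)<\infty$.

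The next conditions are assumed only where stated.

> $(\mathcal H_b)$ $\ \sup\{|g_t(x,v)|:\ t\in T,\ x\in C,\ v\in U_t\}<\infty$.
>
> $(\mathcal H_c)$ $\ T=\mathbb N$, each $U_t$ is metrizable, and $g_t(x,\cdot)$ is continuous for $x\in C$.
>
> $(\mathcal H_L)$ $\ X$ is normed, and the functions $g_t(\cdot,v)$ have a common Lipschitz constant on $C$.
>
> $(C_0)$ $\ \forall u\in\mathcal U,\ \exists x_u\in C\cap\operatorname{dom}F:\ G_u(x_u)<0$.
>
> $(C_1)$ $\ \exists x_0\in C\cap\operatorname{dom}F:\ \bar G(x_0)<0$.

For a proper mapping $\Phi$, the set $\operatorname{epi}\Phi^*$ consists of the pairs $(L,y)\in\mathcal L(X,Y)\times Y$ with $\Phi(x)-L(x)+y\notin-\operatorname{int}K$ for all $x\in\operatorname{dom}\Phi$ (see [8, Section 2]). Let $I_D$ equal $0_Y$ on $D$ and $+\infty_Y$ elsewhere. The qualifying set of $(\mathrm{RVD}^k)$ is

$$\mathcal A_k:=\bigcup_{\lambda\ge0,\ u\in\mathcal U}\operatorname{epi}(F+I_C+\lambda G_u k)^*\ \subset\ \operatorname{epi}(F+I_A)^* .$$

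By [8, Theorem 6.5], equality holds here exactly when *robust strong stable duality* holds, that is, strong duality for all the objectives $F-L$. We define

$$\operatorname{gap}(\mathrm{RVP}):=\inf\{\varepsilon>0:\ \operatorname{epi}(F+I_A)^*+(0,\varepsilon k)\subset\mathcal A_k\}\in[0,\infty].$$

For $Y=\mathbb R$, this number is zero exactly when the primal and dual values agree under every continuous linear perturbation of the objective.

We use the usual Gerstewitz functional $\varphi(y):=\sup\{\langle y^*,y\rangle: y^*\in K^+,\ \langle y^*,k\rangle=1\}$. It is finite, satisfies $\varphi(y+rk)=\varphi(y)+r$, and is negative exactly on $-\operatorname{int}K$. Given $(L,y)$, let $f_{L,y}:=\varphi\circ(F-L+y)$, with value $+\infty$ off $\operatorname{dom}F$. Then $f_{L,y}\in\Gamma(X)$, and

$$(L,y)\in\operatorname{epi}(F+I_A)^*\iff f_{L,y}\ge0\ \text{ on }A,\tag{2.1}$$

$$(L,y)\in\mathcal A_k\iff \exists\lambda\ge0,\ \exists u\in\mathcal U:\ f_{L,y}+\lambda G_u\ge0\ \text{ on }C.\tag{2.2}$$

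We also use Fan's minimax theorem [10]. Let $D$ and $U$ be nonempty convex sets, with $U$ compact Hausdorff. If $q:D\times U\to\mathbb R$ is convex in the first variable, and concave and usc in the second, then $\max_U\inf_D q=\inf_D\max_U q$. No topology on $D$ is needed.

**Lemma 2.1.** *Let $D$ be a convex set, $R\subset T$ a finite set and $w\in\mathbb R$. For $t\in R$, let $q_t:D\times U_t\to\mathbb R$ be convex in the first variable, and concave and usc in the second. Suppose that the system*

$$\max_{v\in U_t}q_t(x,v)<w\quad(t\in R)$$

*has no solution in $D$. Then there are $u_t\in U_t$ such that the system $q_t(x,u_t)<w$ $(t\in R)$ has no solution in $D$.*

*Proof.* We replace the inequalities one at a time. When the index $t$ is treated, the solutions of the other current inequalities form a convex set $D'$, on which $\max_v q_t(\cdot,v)\ge w$. If $D'=\emptyset$, any $u_t$ will do. Otherwise Fan's theorem gives $u_t$ with $q_t(\cdot,u_t)\ge w$ on $D'$. In both cases the system stays unsolvable. ∎

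**Lemma 2.2.** *Assume $(C_0)$. If $G_u\ge0$ on $\{x\in C:f_{L,y}(x)<0\}$ for some $u\in\mathcal U$, then $(L,y)\in\mathcal A_k$.*

*Proof.* We have $\max\{f_{L,y},G_u\}\ge0$ on $C\cap\operatorname{dom}F$. Fan's theorem gives $\alpha\in[0,1]$ with $\alpha f_{L,y}+(1-\alpha)G_u\ge0$ on that set. Evaluating at $x_u$ shows that $\alpha>0$. Now use (2.2). ∎

**Lemma 2.3.** *Assume $(\mathcal H_b)$ and $(C_1)$. Suppose that*

$$\inf_D\bar G\ \le\ \sup_{u\in\mathcal U}\ \inf_D G_u\tag{2.3}$$

*for every nonempty closed convex set $D\subset C$. Then $\operatorname{gap}(\mathrm{RVP})=0$.*

*Proof.* Take $(L,y)\in\operatorname{epi}(F+I_A)^*$ and $\varepsilon>0$. Put $f:=f_{L,y}$ and $D:=\{x\in C:f(x)\le-\varepsilon\}$. By Lemma 2.2, applied to $(L,y+\varepsilon k)$, it suffices to find $u$ with $G_u\ge0$ on $D$. We may assume $D\ne\emptyset$.

Choose $\theta\in\,]0,1[$ with $\theta f(x_0)<(1-\theta)\varepsilon$. For $x\in D$, the point $z:=(1-\theta)x+\theta x_0$ has $f(z)<0$. By (2.1), $z\notin A$, so

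$$0<\bar G(z)\le(1-\theta)\bar G(x)+\theta\bar G(x_0).$$

Hence $\inf_D\bar G\ge-\theta\bar G(x_0)/(1-\theta)>0$, and (2.3) provides $u$. ∎

Inequality (2.3) is unaffected when the same increasing affine function is applied to all the $g_t$. In proving it under $(\mathcal H_b)$, we therefore always assume $0\le g_t\le1$ on $C\times U_t$.

## 3. Basic tools: asymptotically round families

### 3.1. Symmetry and superreflexivity

For a nonempty compact convex set $U$, let $\operatorname{Aff}(U)$ be the Banach space of continuous affine functions on $U$ with the maximum norm. We use Minkowski's measure of symmetry (see [13]) in the form

$$\sigma(U):=\sup_{c\in U}\ \inf\{a(c):\ a\in\operatorname{Aff}(U),\ a\ge0,\ \max_U a=1\}.$$

Let $\rho_1,\rho_2,\dots$ be independent uniform random signs. For a Banach space $E$, put

$$\tau_N(E):=\sup\ \frac1N\,\mathbb E\Big\|\sum_{j=1}^N\rho_jd_j\Big\|.$$

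The supremum runs over all $d_j=d_j(\rho_1,\dots,\rho_{j-1})$ with values in the unit ball of $E$. This is a sequential Rademacher complexity in the sense of [20]. Splitting the sum into $m$ blocks gives $\tau_{mN}(E)\le\tau_N(E)$.

We quote two results.

**(F1)** (James, Pisier; see [18, Chapters 10 and 11].) A Banach space $E$ is superreflexive if and only if $\inf_N\tau_N(E)=0$.

**(F2)** ([15, Propositions 6.4 and 7.1].) Let $W=(E_n)_{\mathfrak F}$ be an ultraproduct of Banach spaces along a free ultrafilter $\mathfrak F$ on $\mathbb N$. The space $(E_n^*)_{\mathfrak F}$ embeds canonically and isometrically in $W^*$. This embedding is onto if and only if $W$ is reflexive, and $W$ is reflexive if and only if it is superreflexive.

Upper and lower limits in $t$ are taken along the cofinite subsets of $T$.

**Definition 3.1.** Let $T$ be infinite. The family $(U_t)_{t\in T}$ is *asymptotically round* if

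$$(\mathrm R_1)\quad\liminf_t\sigma(U_t)>0,\qquad\qquad(\mathrm R_2)\quad\inf_N\ \limsup_t\ \tau_N(\operatorname{Aff}(U_t))=0 .$$

**Example 3.1.**

(a) If $\dim U\le d$, then $\sigma(U)\ge1/(d+1)$ by [13]. John's theorem gives $\tau_N(\operatorname{Aff}(U))\le\sqrt{(d+1)/N}$. So families of bounded dimension are asymptotically round.

(b) Every centrally symmetric $U$ has $\sigma(U)\ge1/2$. If $U$ is the weak\* compact unit ball of $E^*$, then $\operatorname{Aff}(U)=\mathbb R\oplus_1E$, and so

$$\tau_N(E)\le\tau_N(\operatorname{Aff}(U))\le\tau_N(E)+N^{-1/2}.$$

Thus ellipsoids of arbitrary dimensions form an asymptotically round family. So do $\ell^p$-balls for a fixed $p\in\,]1,\infty[$.

(c) For the box $[-1,1]^d$ we have $E=\ell^1_d$, and $\tau_N(E)=1$ when $d\ge N$. Boxes of unbounded dimension satisfy $(\mathrm R_1)$ but not $(\mathrm R_2)$.

(d) Let $U$ be the nonnegative part of the Euclidean unit ball of $\mathbb R^d$. Testing with coordinate functions gives $\sigma(U)\le d^{-1/2}$. The norm of $a_0+\langle b,\cdot\rangle$ lies between $\max\{|a_0|,\|b\|_2/2\}$ and $|a_0|+\|b\|_2$, so $\tau_N(\operatorname{Aff}(U))\le3/\sqrt N$. For unbounded $d$, these sets satisfy $(\mathrm R_2)$ but not $(\mathrm R_1)$. Simplices of unbounded dimension also violate $(\mathrm R_1)$, as one sees from the barycentric coordinates.

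### 3.2. A regret bound for bounded concave functions

The next lemma combines known devices from online learning. The potential in Step 1 is of the kind used in [19], and the connection with martingale type is developed in [22]. The contraction towards a centre in Step 2 is used in [11].

**Lemma 3.1.** *Let $\sigma(U)>s>0$, $N\in\mathbb N$ and $0<\eta\le1/2$. There is a rule that chooses $v_j\in U$ knowing only $q_1,\dots,q_{j-1}$, such that for all concave usc functions $q_1,\dots,q_N:U\to[0,1]$,*

$$\max_{v\in U}\frac1N\sum_{j=1}^Nq_j(v)\ \le\ \frac1N\sum_{j=1}^Nq_j(v_j)+4\eta+\frac{3}{s\eta}\,\tau_N(\operatorname{Aff}(U)).$$

*Proof.* Write $\tau:=\tau_N(\operatorname{Aff}(U))$.

• *Step 1: affine functions of norm at most one.* For $b\in\operatorname{Aff}(U)$ and $0\le j\le N$, put

$$V_j(b):=\sup\ \mathbb E\max_U\Big(b+2\sum_{i=j+1}^N\rho_id_i\Big),$$

where $d_i=d_i(\rho_{j+1},\dots,\rho_{i-1})$ takes values in the unit ball. Then $V_j$ is convex, $V_N(b)=\max_Ub$, and $V_0(0)\le2N\tau$. Moreover,

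$$V_j(b+d)\le V_j(b)+\max_Ud\quad\text{for all }d,\tag{3.1}$$

$$\tfrac12\big[V_j(b+2d)+V_j(b-2d)\big]\le V_{j-1}(b)\quad\text{for }\|d\|\le1.\tag{3.2}$$

By (3.1), $V_j$ is Lipschitz, and each of its subgradients $\xi$ satisfies $\xi(d)\le\max_Ud$ for all $d$. The evaluations at points of $U$ form a weak\* compact convex set with support function $d\mapsto\max_Ud$. Hence every subgradient is an evaluation.

Suppose $d_1,\dots,d_{j-1}$ of norm at most one have been revealed, and put $b:=d_1+\dots+d_{j-1}$. Choose $z_j\in U$ whose evaluation is a subgradient of $V_j$ at $b$. For any $d_j$ with $\|d_j\|\le1$, the subgradient inequality, convexity and (3.2) give

$$\begin{aligned}V_j(b+d_j)-d_j(z_j)&\le V_j(b+d_j)+V_j(b-d_j)-V_j(b)\\&\le\tfrac12\big[V_j(b+2d_j)+V_j(b-2d_j)\big]\le V_{j-1}(b).\end{aligned}$$

Summing over $j$, we obtain

$$\max_U\sum_jd_j\le\sum_jd_j(z_j)+2N\tau.\tag{3.3}$$

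• *Step 2: concave functions.* Choose $c\in U$ with $a(c)\ge s\|a\|$ for all nonnegative $a\in\operatorname{Aff}(U)$. In round $j$, play $v_j:=(1-\eta)z_j+\eta c$.

A concave usc function is the infimum of its continuous affine majorants. So, once $q_j$ is revealed, we can choose $a_j\in\operatorname{Aff}(U)$ with $a_j\ge q_j$ and

$$(1-\eta)a_j(z_j)+\eta a_j(c)=a_j(v_j)\le q_j(v_j)+\eta\le3/2 .$$

As $a_j\ge0$, this gives $a_j(z_j)\le3$ and $\|a_j\|\le M:=3/(2s\eta)$. It follows that

$$a_j(z_j)\le a_j(v_j)+3\eta\le q_j(v_j)+4\eta .$$

Pass $d_j:=a_j/M$ to the rule of Step 1. The conclusion follows from (3.3) and $q_j\le a_j$. ∎

## 4. Zero duality gap via roundness

In this section $T$ is infinite.

**Proposition 4.1.** *If $(U_t)$ is asymptotically round and $(\mathcal H_b)$, $(C_1)$ hold, then $\operatorname{gap}(\mathrm{RVP})=0$.*

*Proof.* We verify (2.3). Take $w>\sup_u\inf_DG_u$, $0<\eta\le1/2$ and $0<s<\liminf_t\sigma(U_t)$. There are $N$ and a finite set $R\subset T$ such that

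$$\sigma(U_t)>s,\qquad\tau_N(\operatorname{Aff}(U_t))<s\eta^2\qquad(t\notin R).$$

Put $D':=\{x\in D:\bar g_t(x)<w,\ \forall t\in R\}$.

For every choice of $(u_t)_{t\notin R}$, some $x\in D'$ satisfies $g_t(x,u_t)<w$ for all $t\notin R$. Otherwise we could apply Lemma 2.1 on the convex set $\{x\in D:g_t(x,u_t)<w,\ \forall t\notin R\}$. This would complete $u$ to a scenario with $G_u\ge w$ on $D$, contrary to the choice of $w$.

Now run the rules of Lemma 3.1 for all $t\notin R$ at once. In round $j$ they choose points $v_{t,j}\in U_t$. Take $x_j\in D'$ with $g_t(x_j,v_{t,j})<w$ for all $t\notin R$, and reveal $g_t(x_j,\cdot)$ to rule $t$.

The mean $\bar x$ of $x_1,\dots,x_N$ lies in $D'$. For $t\notin R$ it satisfies

$$\bar g_t(\bar x)\le\max_{v\in U_t}\frac1N\sum_jg_t(x_j,v)\le w+7\eta .$$

Thus $\inf_D\bar G\le w+7\eta$. This proves (2.3), and Lemma 2.3 applies. ∎

All our examples of a positive gap have the following form. For a nonempty set $\Lambda$, let $\Delta(\Lambda)$ be the set of probability vectors in $\ell^1(\Lambda)$.

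**Lemma 4.1.** *Let $t_1,t_2,\dots\in T$ be distinct and let $0\le\alpha<\beta\le1$. Let $h_n^i:U_{t_n}\to[-1,1]$, for $i\in\Lambda$ and $n\in\mathbb N$, be concave usc functions such that:*

*(i) for each $u\in\mathcal U$ there is $i\in\Lambda$ with $h_n^i(u_{t_n})\le\alpha$ for all $n$;*

*(ii) $\sup_n\max_{v\in U_{t_n}}\sum_ix_ih_n^i(v)\ge\beta$ for each $x\in\Delta(\Lambda)$.*

*On $X:=\ell^1(\Lambda)\oplus_1\mathbb R$, put $C:=\Delta(\Lambda)\times[0,2]$, $F(x,r):=rk$,*

$$g_{t_n}((x,r),v):=\sum_{i\in\Lambda}x_ih_n^i(v)-r,$$

*and $g_t:=-1$ for all other $t$. These data satisfy $(\mathcal H_0)$, $(\mathcal H_b)$, $(\mathcal H_L)$ and $(C_1)$, and $\operatorname{gap}(\mathrm{RVP})\ge\beta-\alpha$.*

*Proof.* The constraints are affine and $1$-Lipschitz in $(x,r)$, and bounded by $3$ in absolute value on $C$. For $x\in\Delta(\Lambda)$ the series converges uniformly, so its sum is concave and usc in $v$. It is continuous if the $h_n^i$ are. Any point of $C$ with $r=2$ satisfies $(C_1)$.

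By (ii), $r\ge\beta$ on $A$, so $(0,-\beta k)\in\operatorname{epi}(F+I_A)^*$. By (i), each scenario $u$ has a point $(e_i,\alpha)\in C$ with $G_u(e_i,\alpha)\le0$, where $e_i$ is a unit vector. By (2.2), $(0,(\varepsilon-\beta)k)\notin\mathcal A_k$ for $\varepsilon<\beta-\alpha$. ∎

**Proposition 4.2.** *Let $0<\varepsilon<1$. In each case below there is a system $(h_n^i)$ as in Lemma 4.1, indexed by $\Lambda=\prod_nU_{t_n}$, whose members are continuous and have oscillation at most $1$.*

*(a) If $(\mathrm R_1)$ fails, one can take $\alpha=\varepsilon$ and $\beta=1$.*

*(b) If $(\mathrm R_2)$ fails, one can take $\alpha=0$, $\beta=(1-\varepsilon)/2$, and all $h_n^i$ affine.*

*Proof.* (a) Choose distinct $t_n$ with $\sigma(U_{t_n})<\varepsilon/n$. For $i=(i_n)\in\Lambda$, choose $a_n^i\in\operatorname{Aff}(U_{t_n})$ with

$$a_n^i\ge0,\qquad\max a_n^i=1,\qquad a_n^i(i_n)<\varepsilon/n .$$

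Put $h_n^i:=\min\{1,na_n^i\}$. Condition (i) holds with $i=(u_{t_n})_n$.

Let $\Lambda_0\subset\Lambda$ be finite and nonempty, and let $n\ge|\Lambda_0|$. Choose a maximizer of $a_n^i$ for each $i\in\Lambda_0$, and let $v$ be their mean. Then $a_n^i(v)\ge1/n$, so $h_n^i(v)=1$ for all $i\in\Lambda_0$. The supremum in (ii) is therefore at least $\sum_{i\in\Lambda_0}x_i$, which can be made arbitrarily close to $1$.

(b) We proceed in three steps.

• *Step 1: an ultraproduct.* Let $0<\delta<\inf_N\limsup_t\tau_N(\operatorname{Aff}(U_t))$. Choose distinct $t_n$ such that $E_n:=\operatorname{Aff}(U_{t_n})$ satisfies $\tau_{n!}(E_n)>\delta$. Then $\tau_N(E_n)>\delta$ for all $n\ge N$.

Let $W:=(E_n)_{\mathfrak F}$ for a free ultrafilter $\mathfrak F$. For fixed $N$, the expectation defining $\tau_N$ involves $2^N-1$ vectors and is a finite average of norms. Passing to the ultralimit gives $\tau_N(W)\ge\delta$. By (F1) and (F2), $W_0:=(E_n^*)_{\mathfrak F}$ is a proper closed subspace of $W^*$.

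• *Step 2: a functional far from every scenario.* For $a=(a_n)\in W$, put

$$p(a):=\lim_{\mathfrak F}\ \max_{U_{t_n}}a_n,\qquad\Sigma:=\{\xi\in W^*:\xi\le p\}.$$

The function $p$ is sublinear and $\|a\|=\max\{p(a),p(-a)\}$. Hence the unit ball of $W^*$ equals $\operatorname{co}(\Sigma\cup-\Sigma)$: both sets are weak\* compact and convex, with the same support function.

By Riesz's lemma, this ball contains a point at distance greater than $1-\varepsilon$ from $W_0$. The distance to $W_0$ is a convex even function. So we can fix $\xi\in\Sigma$ with

$$\operatorname{dist}(\xi,W_0)>1-\varepsilon.\tag{4.1}$$

If $c=(c_n)$ is a bounded sequence of constant functions, then $\xi(\pm c)\le p(\pm c)$ gives $\xi(c)=\lim_{\mathfrak F}c_n$.

• *Step 3: the constraints.* For $i\in\Lambda$, the functional $a\mapsto\lim_{\mathfrak F}a_n(i_n)$ belongs to $W_0$. By (4.1), there is $b^i=(b_n^i)$ with all $\|b_n^i\|\le1$ and

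$$\xi(b^i)-\lim_{\mathfrak F}b_n^i(i_n)>1-\varepsilon .$$

Put $h_n^i:=\frac12\big(b_n^i-b_n^i(i_n)\big)$. This affine function has norm and oscillation at most $1$. It vanishes at $i_n$, which gives (i).

The sequence $h^i:=(h_n^i)_n$ satisfies $\xi(h^i)>(1-\varepsilon)/2$. For $x\in\Delta(\Lambda)$, the series $\sum_ix_ih^i$ converges uniformly in $n$ and $v$. Therefore

$$\sup_n\max_v\sum_ix_ih_n^i(v)\ \ge\ p\Big(\sum_ix_ih^i\Big)\ \ge\ \sum_ix_i\,\xi(h^i)\ \ge\ \frac{1-\varepsilon}2 .$$

This is (ii). ∎

**Theorem 4.1 (Characterization of zero duality gap).** *Fix $Y$, $K$, $k$ and an infinite family $(U_t)_{t\in T}$. The following statements are equivalent.*

*(a) The family $(U_t)$ is asymptotically round.*

*(b) On every space $X$, every problem satisfying $(\mathcal H_0)$, $(\mathcal H_b)$ and $(C_1)$ has zero gap.*

*(c) The conclusion of (b) holds for those problems in which, in addition, $X$ is a Banach space, $C$ is bounded, $F$ and the $g_t(\cdot,v)$ are continuous and affine, and $(\mathcal H_L)$ holds.*

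*If the $U_t$ are metrizable, it suffices to take $X=\ell^\infty$ in (c).*

*Proof.* Proposition 4.1 gives (a)⇒(b), and (b)⇒(c) is clear. Proposition 4.2 and Lemma 4.1 give (c)⇒(a).

In the metrizable case, the set $\Lambda$ of Proposition 4.2 has cardinality at most $\mathfrak c=2^{\aleph_0}$. The space $\ell^1(\mathfrak c)$ embeds isometrically in $\ell^\infty$: send the unit vectors to the $\pm1$-valued indicators of an independent family of $\mathfrak c$ subsets of $\mathbb N$. So the space of Lemma 4.1 is a closed subspace of $\ell^\infty$. Extend the functional $r$ and each function $g_t(\cdot,v)$ by the Hahn–Banach theorem. The data on $C$ are unchanged, so the hypotheses and the lower bound on the gap persist. ∎

**Corollary 4.1.** *Let $U_t=U$ for all $t$. Then statement (b) of Theorem 4.1 holds if and only if $\sigma(U)>0$ and $\operatorname{Aff}(U)$ is superreflexive. If $U$ is the weak\* compact unit ball of the dual of a Banach space $E$, it holds if and only if $E$ is superreflexive.*

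*Proof.* Combine Theorem 4.1 with (F1) and Example 3.1(b). ∎

**Remark 4.1.** The constant $1/2$ in Proposition 4.2(b) is optimal for centrally symmetric sets. If $c$ is the centre and $h$ is concave with oscillation at most $1$, then $\max h\le h(c)+1/2$. Applying (i) to the scenario of centres and (ii) to a unit vector gives $\beta-\alpha\le1/2$. So in the examples of Proposition 4.2(b), no scenario gives a bound appreciably better than the nominal one.

## 5. Duality gaps and the size of the decision space

If $C$ is weakly compact, (2.3) holds for all uncertainty sets. Indeed, for $w<\inf_D\bar G$, finitely many of the sets $\{x\in D:\bar g_t(x)\le w\}$ have empty intersection, and Lemma 2.1 applies. Under $(\mathcal H_c)$, separability and completeness can replace compactness. No continuity in $x$ is needed.

**Theorem 5.1 (Separable decision spaces).** *Let $X$ be a separable Banach space, and assume $(\mathcal H_b)$, $(\mathcal H_c)$ and $(C_1)$. Then $\operatorname{gap}(\mathrm{RVP})=0$.*

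*Proof.* We verify (2.3). Take $w>\sup_u\inf_DG_u$ and $\varepsilon>0$. For each scenario $u$, choose $x(u)\in D$ with $G_u(x(u))<w$.

• *Step 1: large sets.* Give $\mathcal U$ the product of the *discrete* topologies. It is then completely metrizable. Call $H\subset\mathcal U$ *$m$-large* if it lies in a cylinder obtained by fixing the first $m$ coordinates, and is nonmeager in every nonempty open subset of that cylinder.

By Baire's theorem, $\mathcal U$ is $0$-large. By the Banach category theorem [17, Chapter 16], a nonmeager set is nonmeager in every nonempty open subset of some cylinder. Hence it contains an $m$-large set for all sufficiently large $m$.

An *$m$-state* is a set $\sum_{i=1}^l\mu_i\operatorname{co}x(H_i)$, where $\mu$ is a probability vector and the $H_i$ are $m$-large. Every $m$-state contains an $m'$-state for each $m'\ge m$.

• *Step 2: refining a state.* Let $B$ be an $m$-state, $n>m$ and $\delta>0$. We claim that, for some $m'>n$, there is an $m'$-state $B'\subset B$ with

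$$\operatorname{diam}B'\le\delta,\qquad\bar g_t\le w+\varepsilon\ \text{ on }B'\quad(m<t\le n).\tag{5.1}$$

By convexity it suffices to treat $B=\operatorname{co}x(H)$ with $H$ $m$-large.

The space $X$ and the spaces of continuous functions on the $U_t$ are separable. So $D$ is a countable union of pieces on each of which

$$\|x-x'\|\le\delta,\qquad\|g_t(x,\cdot)-g_t(x',\cdot)\|_\infty\le\varepsilon\quad(m<t\le n).$$

For each $v\in\prod_{m<t\le n}U_t$, the set of $u\in H$ that agree with $v$ on these coordinates is nonmeager. It therefore has a nonmeager subset $H_v$ such that $x(H_v)$ lies in one piece. Pick $x_v\in x(H_v)$. Then $g_t(x_v,v_t)<w$ for $m<t\le n$.

Apply Lemma 2.1, in contrapositive form, to the functions $q_t(\mu,\cdot):=\sum_v\mu_vg_t(x_v,\cdot)$, where $\mu$ ranges over the finitely supported probability vectors. We obtain one $\mu$ such that

$$\sum_v\mu_vg_t(x_v,\cdot)<w\ \text{ on }U_t\qquad(m<t\le n).$$

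For a common $m'>n$, choose $m'$-large sets $H_v'\subset H_v$ for the $v$ in the support of $\mu$. Put $B':=\sum_v\mu_v\operatorname{co}x(H'_v)\subset B$. Every $z\in\operatorname{co}x(H_v')$ satisfies $g_t(z,\cdot)\le g_t(x_v,\cdot)+\varepsilon$ for $m<t\le n$. Convexity now gives (5.1).

• *Step 3: interleaving.* A refinement gives no control of the indices in $]n,m']$. To offset this, fix an integer $r\ge2$ and keep $r$ states, all initially equal to the $0$-state $\operatorname{co}x(\mathcal U)$.

At stage $j=1,2,\dots$, refine the state whose number is congruent to $j$ modulo $r$. Use $\delta=1/j$ and a positive integer $n_j$ larger than every $m'$ obtained earlier. Call the resulting index $m_j'$. The intervals $]n_j,m_j']$ are pairwise disjoint.

By completeness, the closures of the successive states with number $i$ shrink to a point $x^i\in D$. As $\bar g_t$ is lsc, we have $\bar g_t(x^i)\le w+\varepsilon$ unless $t\in\,]n_j,m_j']$ for some $j\equiv i\pmod r$. Each $t$ is exceptional for at most one $i$, and $\bar g_t\le1$ on $D$. Hence

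$$\bar G\Big(\frac1r\sum_{i=1}^rx^i\Big)\le w+\varepsilon+\frac1r .$$

This proves (2.3), and Lemma 2.3 applies. ∎

For equi-Lipschitz constraints we can locate the exact threshold. The cardinal $\operatorname{cov}(\mathcal M)$ is the least number of dense open subsets of $\mathbb N^{\mathbb N}$ with empty intersection. It lies between $\aleph_1$ and $\mathfrak c$, and equals $\mathfrak c$ under Martin's axiom. It is known to govern selection properties of dense sets [21]. We use the following characterization.

**(F3)** (Bartoszyński, Miller; see [1, Section 2.4].) The cardinal $\operatorname{cov}(\mathcal M)$ is the least size of a set $\Lambda\subset\mathbb N^{\mathbb N}$ with the following property: for each $e\in\mathbb N^{\mathbb N}$, some $i\in\Lambda$ has $i(j)\ne e(j)$ for all but finitely many $j$.

The *density* of a space is the least cardinality of a dense subset.

**Theorem 5.2 (The critical density).** *Consider problems satisfying $(\mathcal H_b)$, $(\mathcal H_c)$, $(\mathcal H_L)$ and $(C_1)$.*

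*(a) If $X$ has density less than $\operatorname{cov}(\mathcal M)$, then $\operatorname{gap}(\mathrm{RVP})=0$.*

*(b) On some Banach space of density $\operatorname{cov}(\mathcal M)$, there is such a problem with a positive gap. Its constraints are affine in each of their two variables.*

*In particular, the assertion that all these problems have zero gap on Banach spaces of density at most $\aleph_1$ is independent of ZFC, provided ZFC is consistent.*

*Proof.* (a) We verify (2.3). The function $\bar g_\infty:=\limsup_t\bar g_t$ is convex and Lipschitz on $C$.

• *Step 1: a generic scenario.* Let $Q$ be dense in $C$ with $|Q|<\operatorname{cov}(\mathcal M)$, and let $\{v_{t,l}:l\in\mathbb N\}$ be dense in $U_t$. For $x\in Q$ and $j\in\mathbb N$, the set

$$\{e\in\mathbb N^{\mathbb N}:\ g_t(x,v_{t,e(t)})>\bar g_\infty(x)-1/j\ \text{ for some }t\ge j\}$$

is open, and it is dense by $(\mathcal H_c)$. There are fewer than $\operatorname{cov}(\mathcal M)$ such sets, so they have a common point $e$. The scenario $u'_t:=v_{t,e(t)}$ satisfies

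$$\limsup_tg_t(x,u'_t)=\bar g_\infty(x)\tag{5.2}$$

for all $x\in Q$. By $(\mathcal H_L)$, this holds for all $x\in C$.

• *Step 2: correcting finitely many coordinates.* Put $w:=\inf_D\bar G$. For $x\in D$, the function $t\mapsto\bar g_t(x)$ is usc on the compact space $\mathbb N\cup\{\infty\}$, with maximum $\bar G(x)$. Apply Fan's theorem to the weak\* compact set of probability measures on this space. It gives weights $\lambda_t\ge0$ with sum $1$ such that $\sum_{t\le\infty}\lambda_t\bar g_t\ge w$ on $D$.

Given $\varepsilon>0$, choose $m$ with $\sum_{m<t<\infty}\lambda_t<\varepsilon$. A second application of Fan's theorem, on $U_1\times\dots\times U_m$, gives $u_1,\dots,u_m$ with

$$\sum_{t\le m}\lambda_tg_t(x,u_t)+\lambda_\infty\bar g_\infty(x)\ge w-\varepsilon\qquad(x\in D).$$

Put $u_t:=u_t'$ for $t>m$. By (5.2), and since $G_u\ge0$, the left-hand side is at most $G_u(x)$. This proves (2.3), and Lemma 2.3 applies.

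(b) Take $\Lambda$ as in (F3), and close it under finite modifications. Its cardinality is still $\operatorname{cov}(\mathcal M)$. Now every $e$ differs from some $i\in\Lambda$ at every coordinate.

Fix $0<\varepsilon<1$, and partition $\mathbb N$ into finite sets $J_n$ with $|J_n|\ge n/\varepsilon$. Let $\Omega_n:=\mathbb N^{J_n}$, which is countable. Define

$$U_n:=\Big\{v\in[0,1]^{\Omega_n}:\sum_{\omega}v(\omega)\le n\Big\},\qquad h_n^i(v):=v(i|_{J_n})\quad(i\in\Lambda).$$

The $U_n$ are budgeted uncertainty sets of the type introduced in [4]. They are compact and metrizable in the product topology. We check the conditions of Lemma 4.1 with $\alpha=\varepsilon$ and $\beta=1$.

Given a scenario $u$, the set $S_n:=\{\omega:u_n(\omega)>\varepsilon\}$ has at most $|J_n|$ elements. Assign distinct indices $j_\omega\in J_n$ to its members. Choose $e$ with $e(j_\omega)=\omega(j_\omega)$ for all $n$ and all $\omega\in S_n$. If $i\in\Lambda$ differs from $e$ everywhere, then $i|_{J_n}\notin S_n$ for all $n$. This is (i).

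If $\Lambda_0\subset\Lambda$ is finite and $n\ge|\Lambda_0|$, the indicator vector $v$ of $\{i|_{J_n}:i\in\Lambda_0\}$ lies in $U_n$. It satisfies $h_n^i(v)=1$ for all $i\in\Lambda_0$, which gives (ii). The space $\ell^1(\Lambda)\oplus_1\mathbb R$ has density $\operatorname{cov}(\mathcal M)$.

By (a) and (b), the assertion about $\aleph_1$ is equivalent to $\aleph_1<\operatorname{cov}(\mathcal M)$. This fails under the continuum hypothesis and holds under Martin's axiom with $\mathfrak c>\aleph_1$. ∎

**Remark 5.1.** Without continuity in the parameter, a gap occurs at density $\aleph_1$ in ZFC. Let each $U_n$ be the weak\* compact set of probability measures on $[0,1]$. Take $\Lambda\subset[0,1]$ of size $\aleph_1$, and put $h_n^i(v):=\min\{1,n\,v(\{i\})\}$. These functions are concave and usc. A scenario has only countably many atoms, which gives (i) with $\alpha=0$. Uniform measures on finite sets give (ii) with $\beta=1$.

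## 6. Robust strong duality

We now ask when the dual bound is attained. In finite dimensions, the index set needs no structure and $(\mathcal H_b)$ is not required.

**Theorem 6.1 (Robust strong stable duality in finite dimensions).** *Let $\dim X<\infty$, let $T$ be arbitrary, and assume $(C_0)$. Then $\operatorname{epi}(F+I_A)^*=\mathcal A_k$.*

*Proof.* Take $(L,y)\in\operatorname{epi}(F+I_A)^*$ and put $f:=f_{L,y}$. The set $D:=\{x\in C:f(x)<0\}$ is the increasing union of the compact convex sets

$$D_j:=\{x\in C:\ \|x\|\le j,\ f(x)\le-1/j\}.$$

Each $D_j$ misses $A$. By compactness and Helly's theorem, there is $T_j\subset T$ with $|T_j|\le\dim X+1$ such that the system $\bar g_t\le0$ $(t\in T_j)$ has no solution in $D_j$.

The sizes of the $T_j$ are bounded. By the sunflower lemma, there are an infinite set $J\subset\mathbb N$ and a finite set $R$ with $T_i\cap T_j=R$ for distinct $i,j\in J$.

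For $j\in J$, apply Lemma 2.1 with $w=0$ and index set $T_j\setminus R$, on the convex set $\{x\in D_j:\bar g_t(x)<0,\ \forall t\in R\}$. The sets $T_j\setminus R$ are disjoint, so the resulting choices of $u_t$ are compatible. Choose the remaining $u_t$, $t\notin R$, arbitrarily.

Since $D=\bigcup_{j\in J}D_j$, the system $\bar g_t<0$ $(t\in R)$ has no solution in the convex set

$$\{x\in D:\ g_t(x,u_t)<0,\ \forall t\notin R\}.$$

One more application of Lemma 2.1 completes $u$ to a scenario with $G_u\ge0$ on $D$. Lemma 2.2 gives $(L,y)\in\mathcal A_k$. ∎

**Theorem 6.2 (Failure of attainment in infinite dimensions).** *Let $X$ be any infinite-dimensional normed space, $T=\mathbb N$ and $U_t=[-1,1]$. There are continuous linear $F$ and $g_t(\cdot,v)$, with $g_t$ affine in $v$, that satisfy $(\mathcal H_0)$, $(\mathcal H_b)$, $(\mathcal H_L)$ and $(C_1)$ on the closed unit ball $C$, and for which*

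$$\operatorname{gap}(\mathrm{RVP})=0\qquad\text{but}\qquad(0,0)\in\operatorname{epi}(F+I_A)^*\setminus\mathcal A_k .$$

*Proof.* The space $X$ has an infinite biorthogonal system. Label its functionals $a,b,a_t,b_t$ $(t\ge1)$, and scale them so that $\|a_t\|\to0$ and $\|b_t\|\to0$. Put

$$g_t(x,v):=a(x)+a_t(x)+v\,[b(x)+b_t(x)],\qquad f:=-(a+b)-\sum_{t\ge1}2^{-t}(a+a_t),$$

and $F:=f(\cdot)k$. A small vector on which $a$ is negative and all the other functionals vanish satisfies $(C_1)$. The remaining hypotheses are clear. The gap is zero by Proposition 4.1 and Example 3.1(a).

On $A$, the choice $v=0$ gives $a+a_t\le0$. The choice $v=1$, with $t\to\infty$, gives $a+b\le0$. Hence $f\ge0$ on $A$.

Now fix a scenario $u$. If $u_t\ne0$ for some $t$, take $x$ with $a_t(x)=1$, $b_t(x)=-1/u_t$, and all other functionals zero. If $u=0$, take $x$ with $b(x)=1$ and all other functionals zero. In both cases $G_u(x)=0$ and $f(x)<0$. A positive multiple of $x$ lies in $C$, so (2.2) gives $(0,0)\notin\mathcal A_k$. ∎

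## 7. Applications to robust convex programming

Let $Y=\mathbb R$, $K=\mathbb R_+$, $k=1$ and $F=f\in\Gamma(X)$. The dual is then $(\mathrm{RCD}_3)$ of [8], whose linear version is $(\mathrm{RLID}^5_c)$ of [9]. Zero gap means that, for every $x^*\in X^*$,

$$\inf_{x\in A}\,[f(x)-\langle x^*,x\rangle]=\sup_{\lambda\ge0,\ u\in\mathcal U}\ \inf_{x\in C}\ \sup_{t\in T}\,\big[f(x)-\langle x^*,x\rangle+\lambda g_t(x,u_t)\big].\tag{7.1}$$

**Corollary 7.1.** *Assume $(\mathcal H_0)$.*

*(a) If $\dim X<\infty$ and $(C_0)$ holds, then (7.1) holds and the outer supremum is attained.*

*(b) Under $(\mathcal H_b)$ and $(C_1)$, equality (7.1) holds on every space $X$ if $T$ is infinite and the $U_t$ are ellipsoids, or $\ell^p$-balls for a fixed $p\in\,]1,\infty[$, or sets of bounded dimension.*

*(c) Under $(\mathcal H_b)$, $(\mathcal H_c)$ and $(C_1)$, equality (7.1) holds on every separable Banach space.*

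*Proof.* Part (a) follows from Theorem 6.1, part (b) from Theorem 4.1 and Example 3.1, and part (c) from Theorem 5.1. ∎

**Corollary 7.2.** *Let $T=\mathbb N$, $U_t=[-1,1]^t$ and $0<\varepsilon<1$. On $X=\ell^\infty$ there is a problem satisfying $(\mathcal H_0)$, $(\mathcal H_b)$, $(\mathcal H_L)$ and $(C_1)$ with the following properties:*

- *the set $C$ is bounded, the objective is continuous and linear, and the constraints are continuous and affine in each of their two variables;*
- *the robust optimal value is at least $(1-\varepsilon)/2$;*
- *the optimal value is $0$ for every single scenario.*

*Proof.* By Example 3.1(c), Proposition 4.2(b) applies. Take the problem of Lemma 4.1, and embed it in $\ell^\infty$ as in the proof of Theorem 4.1. This time, extend the finitely many coefficient functionals of each constraint, so that it stays affine in $v$. The objective $r$ is at least $(1-\varepsilon)/2$ on $A$. It is nonnegative on $C$, and each scenario has a feasible point with $r=0$. ∎

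## References

[1] Bartoszyński, T., Judah, H.: Set Theory: On the Structure of the Real Line. A K Peters, Wellesley (1995)

[2] Beck, A., Ben-Tal, A.: Duality in robust optimization: primal worst equals dual best. Oper. Res. Lett. **37**, 1–6 (2009)

[3] Ben-Tal, A., Hazan, E., Koren, T., Mannor, S.: Oracle-based robust optimization via online learning. Oper. Res. **63**, 628–638 (2015)

[4] Bertsimas, D., Sim, M.: The price of robustness. Oper. Res. **52**, 35–53 (2004)

[5] Correa, R., Hantoute, A., López, M.A.: Relaxation in infinite convex programming under Slater-type regularity conditions. arXiv:2602.05457 (2026)

[6] Daskalakis, C., Golowich, N.: Fast rates for nonparametric online learning: from realizability to learning in games. Proc. STOC, 846–859 (2022)

[7] Dinh, N., Goberna, M.A., López, M.A., Volle, M.: A unifying approach to robust convex infinite optimization duality. J. Optim. Theory Appl. **174**, 650–685 (2017)

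[8] Dinh, N., Long, D.H.: Sectional convexity of epigraphs of conjugate mappings with applications to robust vector duality. arXiv:1910.10522 (2019)

[9] Dinh, N., Long, D.H., Yao, J.-C.: Duality for robust linear infinite programming problems revisited. arXiv:1910.10829 (2019)

[10] Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)

[11] Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. Proc. SODA, 385–394 (2005)

[12] Goberna, M.A., Jeyakumar, V., Li, G., López, M.A.: Robust linear semi-infinite programming duality under uncertainty. Math. Program. **139**, 185–203 (2013)

[13] Grünbaum, B.: Measures of symmetry for convex sets. Proc. Sympos. Pure Math. **7**, 233–270 (1963)

[14] Hanneke, S., Livni, R., Moran, S.: Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. arXiv:2102.01646 (2021)

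[15] Heinrich, S.: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72–104 (1980)

[16] Jeyakumar, V., Li, G.Y.: Strong duality in robust convex programming: complete characterizations. SIAM J. Optim. **20**, 3384–3407 (2010)

[17] Oxtoby, J.C.: Measure and Category, 2nd edn. Springer, New York (1980)

[18] Pisier, G.: Martingales in Banach Spaces. Cambridge University Press, Cambridge (2016)

[19] Rakhlin, A., Shamir, O., Sridharan, K.: Relax and randomize: from value to algorithms. Adv. Neural Inf. Process. Syst. **25** (2012)

[20] Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. J. Mach. Learn. Res. **16**, 155–186 (2015)

[21] Scheepers, M.: Combinatorics of open covers VI: selectors for sequences of dense sets. Quaest. Math. **22**, 109–130 (1999)

[22] Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. Adv. Neural Inf. Process. Syst. **24** (2011)
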